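# Identifying the Direction of Time in Latent Causal Processes via Nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent states and their causal relations can be identified when the transition noise of a time series changes across environments while its structural functions stay fixed. These guarantees take the direction of time as given. We ask whether the reversed recordings can also have fixed structural functions, and so support a second causal explanation. We allow nonlinear dynamics, instantaneous relations, and any injective observation function. The answer depends on how many statistics of each noise component vary. With two statistics and one lag, a backward model exists exactly when the process splits, in suitable coordinates, into independent reversible scalar chains. For Gaussian, gamma, and beta noise, we list all such chains. With three analytic statistics and any finite lag, a backward model exists only if the process has no memory. Counterexamples show that the splitting result fails with one statistic, and also with two lags. The results hold for every model satisfying the stated conditions, without a genericity assumption. They give a population criterion for the direction of time that requires no encoder.

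## 1 Introduction

Causal representation learning for time series seeks latent states together with the instantaneous and lagged relations among them. One source of information is a change in the noise that drives the states. Independent innovation analysis (IIA) recovers this noise from such changes (Morioka et al., 2021). Yamada et al. (2026) extend IIA to the states and both causal graphs. The central assumption is that the structural functions are the same in all environments.

If this invariance expresses causation, it should fail when the recordings are played backward. It is not evident that it does. In a single environment, the reversed process always has a nonlinear structural model, obtained from conditional distribution functions (Hyvärinen and Pajunen, 1999). A Gaussian vector autoregression even has a linear one (Bauer et al., 2016). Nor can we simply treat the past as an independently changing cause: in equilibrium, its distribution is determined by that of the noise. We therefore ask: **which latent causal processes have invariant structural functions in both directions of time?**

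We make three contributions. First, we show that a backward model forces a pointwise conservation law for the varying noise statistics. With one lag and two statistics per component, this law eliminates all interaction between components. Second, we determine the remaining exceptions for three classical noise families. Third, we treat arbitrary finite lags. Three statistics eliminate all memory, whereas two permit an interacting process that is reversible in every environment.

## 2 Related Work

The closest results on the direction of time concern linear models. Weiss (1975) connected reversibility of linear processes with Gaussianity. Peters et al. (2009) identified the direction of univariate autoregressive moving-average models from non-Gaussian noise, and Bauer et al. (2016) treated the multivariate case. Both the true and the competing model are linear in these results. Nonparametric tests, such as that of Bhandari (2026), detect a difference between a record and its reverse, but such a difference does not by itself select the forward direction. Monti et al. (2019) use nonstationarity to orient a relation between observed variables whose disturbances can be recovered by nonlinear independent component analysis.

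IIA, LEAP (Yao et al., 2022), IDOL (Li et al., 2025), iCReN (Yamada et al., 2026), and the diffusion model of Wang et al. (2026) allow nonlinear observations, but compare models that share a time order. We adopt the generative model of Yamada et al. and drop that requirement. Table 1 summarizes the comparison.

Our exceptional chains are related to independence-preserving maps (Croydon and Sasada, 2020; Sasada and Uozumi, 2022). Piccioni and Wesołowski (2024) connect such maps with reversible kernels. Characterizations in this literature typically fix the map and determine the distributions (Kołodziejek et al., 2025), or search within a prescribed functional form (Koudou and Vallois, 2012). Here the map is unknown and multivariate. We do not claim the recursions in Theorem 2 as new. The gamma recursion is Dyson's (1953) continued fraction, whose independence property appears in Hamza and Vallois (2016). For beta recursions of this kind, see Chamayou and Letac (1991) and Kołodziejek et al. (2025). Our contribution is that the list is exhaustive.

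**Table 1.** Scope of the closest identification results.

| | Nonlinear dynamics and observations | Gaussian noise allowed | Direction identified |
|---|:-:|:-:|:-:|
| Peters et al.; Bauer et al. | × | × | ✓ |
| IIA; iCReN | ✓ | ✓ | assumed |
| This work | ✓ | ✓ | ✓ |

## 3 Problem Setup

**Observation model.** We observe $x_t=g(z_t)$, where $z_t\in\mathbb R^d$ and $g$ is a Borel injection into a standard Borel space. We write $\mathcal X=g(\mathbb R^d)$. The observation dimension is unrestricted.

**Latent dynamics.** For a maximum lag $L\ge1$,
$$
z_{t,i}=f_i\bigl(\mathrm{pa}_{\rm inst}(z_{t,i}),\mathrm{pa}_{\rm lags}(z_{t,i}),\epsilon_{t,i}\bigr).
$$
The instantaneous graph is acyclic. Each $f_i$ is smooth, meaning $C^\infty$, and is a diffeomorphism of $\mathbb R$ in its noise argument. In a window $z_0,\ldots,z_L$, put
$$
Y=(z_0,\ldots,z_{L-1}),\qquad Y'=(z_1,\ldots,z_L).
$$
The inverse transition function $\epsilon_L=r(z_L,Y)$ is then smooth. It is a diffeomorphism of $\mathbb R^d$ in $z_L$, and $\partial r_i/\partial z_{L,i}\neq0$ everywhere.

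**Nonstationary transition noise.** The functions $f_i$ and $g$ are shared by environments $u=0,\ldots,N$. In environment $u$, the noise $\epsilon_t$ is independent of the past and has a smooth positive density $\nu_u=\prod_i\nu_{u,i}$. Within each environment, the process is stationary, and its finite windows have smooth positive densities. These assumptions hold throughout.

Let $D(e)=(\log[\nu_u(e)/\nu_0(e)])_{u=1}^N$. Let $\mathcal S$ be the linear span of the entries of $D$ and the constant function.

**Definition 1 (Modulation).** Component $i$ is

- *1-modulated* if the function $e_i$ belongs to $\mathcal S$;
- *2-modulated* if, in addition, $s_2(e_i)\in\mathcal S$ for some $s_2$ with $s_2''>0$;
- *3-modulated* if, in addition, $s_3(e_i)\in\mathcal S$, where $s_2,s_3$ are real analytic and $1,e_i,s_2,s_3$ are linearly independent.

The statistics may depend on $i$, and each noise coordinate may first be reparameterized. The full-rank condition of IIA places all sufficient statistics in $\mathcal S$. Under that condition, Gaussian noise with varying mean and variance is 2-modulated. So are gamma noise on the log scale and beta noise on the logit scale. A family with statistics $(e,e^2,\log(1+e^2))$, the features used by Yamada et al. for real data, is 3-modulated.

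**Definition 2 (Backward model).** A backward model consists of an order $L'\ge L$, a standard Borel space $E$, laws $\tilde\nu_u$ on $E$, and a Borel map $\tilde f:\mathcal X^{L'}\times E\to\mathcal X$ that is injective in its last argument. In every environment $u$, the conditional law of $x_0$ given $x_1,\ldots,x_{L'}$ must be the image of $\tilde\nu_u$ under $\tilde f(x_1,\ldots,x_{L'},\cdot)$. The *direction of time is identifiable* if no backward model exists.

This includes every model of the forward type fitted to the reversed recordings. It also allows dependent noise components, instantaneous cycles, and nonsmooth functions. Injectivity cannot be dropped, since the noise could otherwise carry the label $u$ and select a different function in each environment.

**Remark 1 (Stationarity).** The stationary case is the difficult one. Suppose three consecutive states have positive densities $\pi_0,\pi_1,\pi_2$ and time-homogeneous positive kernels in both directions. Dividing the two instances of Bayes' rule gives $(\pi_1/\pi_0)(y)=(\pi_2/\pi_1)(z)$ almost everywhere. Both ratios must equal one.

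## 4 Identifiability Analysis

We first give an observable consequence of a backward model and then determine when it can hold. All proofs are in Appendix A.

### 4.1 A Likelihood-Ratio Criterion

Let $p_u$ and $\pi_u$ be the densities of windows of lengths $L+1$ and $L$. Define the vectors $\Lambda=(\log p_u/p_0)_{u=1}^N$ and $P=(\log\pi_u/\pi_0)_{u=1}^N$. The forward and backward transition log-ratios are
$$
\Delta=\Lambda-P(Y),\qquad \tilde\Delta=\Lambda-P(Y').
\tag{1}
$$
The Jacobian of $r$ cancels in the first ratio. Hence $\Delta=D(\epsilon_L)$, which is independent of $Y$.

**Proposition 1 (Backward independence).** *If a backward model exists, then*
$$
\tilde\Delta\perp Y'\quad\text{in environment }0.
\tag{2}
$$

### 4.2 Identification with One Lag

**Theorem 1 (Identification of the direction).** *Suppose that $L=1$ and every component is 2-modulated. The following statements are equivalent.*

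1. *A backward model exists.*
2. *Condition (2) holds.*
3. *The process is reversible in every environment.*
4. *There is a diffeomorphism $w$ from $\mathbb R^d$ onto a product of open intervals, and there are smooth functions $\rho_i$, such that*
$$
\epsilon_{t,i}=\rho_i\bigl(w_i(z_t),w_i(z_{t-1})\bigr)\qquad(i=1,\ldots,d).
\tag{3}
$$
*In every environment, the scalar processes $(w_i(z_t))_t$ are mutually independent and reversible.*

Thus any interaction that survives a change of coordinates identifies the direction of time.

The change of coordinates can be dispensed with under the instantaneous-variation condition of Yamada et al. (2026, Theorem 1(ii)). Let $\mathcal E_{\rm inst}$ contain the pairs of current components that are conditionally dependent in some environment, given the other current components and the past. We need only the following consequence of their condition.

**(V)** At each $z$, the vectors of first and second $z$-derivatives of $\Delta_u(z,y)$ span, as $u$ and $y$ vary, a space of dimension at least $2d+|\mathcal E_{\rm inst}|$.

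**Corollary 1.** *Under the hypotheses of Theorem 1 and (V), a single instantaneous or lagged edge between distinct components makes the direction identifiable.*

### 4.3 Identification of the Exceptional Mechanisms

In the next theorem, noise is written on its usual scale: $\mathbb R$, $(0,\infty)$, or $(0,1)$.

**Theorem 2 (Classical noise families).** *Suppose that $L=1$. Suppose also that each noise component stays in the Gaussian, gamma, or beta family across environments, with both sufficient statistics in $\mathcal S$. A backward model exists if and only if, after one diffeomorphism of the state space, each component follows the corresponding recursion:*
$$
\begin{array}{lll}
\text{Gaussian:}& w_t=\kappa w_{t-1}+\epsilon_t,& w_t\in\mathbb R,\quad |\kappa|<1;\\[4pt]
\text{gamma:}& w_t=\dfrac{\epsilon_t}{1+\kappa w_{t-1}},& w_t>0,\quad\kappa\ge0;\\[10pt]
\text{beta:}& w_t=\dfrac{\epsilon_t}{1-\epsilon_t}\,\dfrac{\kappa_1+w_{t-1}}{1+\kappa_2w_{t-1}},& w_t>0,\quad\kappa_1,\kappa_2\ge0.
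\end{array}
$$
*The constants may depend on the component but not on the environment.*

In particular, with Gaussian noise the only exceptions are nonlinear mixtures of independent linear AR(1) processes. We do not assume that the noise enters the original structural equations additively.

### 4.4 Extension to Multiple Lags

For an arbitrary lag, variation in one component can suffice.

**Theorem 3 (One modulated component).** *Let $L\ge1$. Condition (2) fails, and the direction is identifiable, if some component $i$ satisfies either of the following conditions.*

**(i) Interaction with the oldest lag.** *It is 2-modulated and, for some $j$, the ratio $(\partial r_i/\partial z_{L,j})/(\partial r_i/\partial z_{L,i})$ depends on $z_0$.*

**(ii) Dependence on the oldest lag.** *It is 3-modulated and has a parent at lag $L$, possibly itself.*

If only the noise of component $i$ changes, these conditions can be met with three and four environments, respectively, regardless of $d$ and $L$. Applying (ii) repeatedly gives a complete answer at every lag.

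**Theorem 4 (Three statistics).** *Suppose that every component is 3-modulated. For every finite $L$, the following are equivalent: a backward model exists; condition (2) holds; there are no lagged edges.*

Theorem 2 shows that three statistics cannot be replaced by two in Theorem 4. Both hypotheses of Theorem 1 are needed as well.

**Proposition 2 (Sharpness).** *There are models with $d=2$ and Gaussian noise of each of the following kinds.*

1. *The lag is one, both components are 1-modulated, and a backward model exists, although the process is not reversible.*
2. *The lag is two, both components are 2-modulated, and the process is reversible in every environment. Nevertheless, no smooth change of state coordinates makes the current components conditionally independent given the past in all environments.*

## 5 Decision Rule

Likelihood ratios are unchanged by the injection $g$. With equal class priors, $\Lambda$ and $P$ are therefore the optimal logits, relative to class $0$, for predicting $u$ from $L+1$ and $L$ consecutive observations. These are the classification problems of time-contrastive learning (Hyvärinen and Morioka, 2016).

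Given recordings with a common but unknown orientation, subtract from the logits of a long window those of its first subwindow. Test whether the difference is independent of that subwindow in environment $0$. Then repeat with the last subwindow. The subwindow that is earlier in true time always passes.

Under the hypotheses of Theorem 1 or 4, the later subwindow passes only when the forward and reversed recordings have identical laws in all environments. At the population level, this rule therefore succeeds whenever any rule can.

## 6 Discussion and Conclusion

Invariance of the structural functions determines the direction of time, apart from exceptions that we have characterized for two statistics at one lag and for three statistics at any lag. Outside these exceptions, the time order required by IIA and iCReN can be recovered from the data distribution.

Our results concern exact distributions, and we give no finite-sample guarantee for the decision rule. Compared with Yamada et al., we assume more smoothness, stationarity within environments, and the particular form of variation in Definition 1. Two classification problems remain open. We have not listed the reversible scalar chains for every two-parameter noise family. For two statistics and $L\ge2$, we have a sufficient condition and a counterexample, but no complete characterization.

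## References

- S. Bauer, B. Schölkopf, and J. Peters (2016). The arrow of time in multivariate time series. *ICML*.
- A. Bhandari (2026). Measuring the arrow of time: Identification, estimation, and inference for directional structure in multivariate time series. arXiv:2608.13431.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- J.-F. Chamayou and G. Letac (1991). Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theoret. Probab.* 4.
- D. Croydon and M. Sasada (2020). Detailed balance and invariant measures for discrete KdV- and Toda-type systems. arXiv:2007.06203.
- F. Dyson (1953). The dynamics of a disordered linear chain. *Phys. Rev.* 92.
- P. Griffiths (1976). Variations on a theorem of Abel. *Invent. Math.* 35.
- M. Hamza and P. Vallois (2016). On Kummer's distribution of type two and a generalized beta distribution. *Statist. Probab. Lett.* 118.
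- A. Hyvärinen and H. Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*.
- A. Hyvärinen and P. Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12.
- B. Kołodziejek, G. Letac, M. Piccioni, and J. Wesołowski (2025). Probability laws associated to the independence preserving quadrirational Yang–Baxter maps – the ultimate case. arXiv:2501.17007.
- A. Koudou and P. Vallois (2012). Independence properties of the Matsumoto–Yor type. *Bernoulli* 18.
- Z. Li et al. (2025). On the identification of temporal causal representation with instantaneous dependence. *ICLR*.
- S. Meyn and R. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- R. Monti, K. Zhang, and A. Hyvärinen (2019). Causal discovery with general non-linear relationships using non-linear ICA. *UAI*.
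- H. Morioka, H. Hälvä, and A. Hyvärinen (2021). Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*.
- J. V. Pereira and L. Pirio (2015). *An Invitation to Web Geometry*. Springer. arXiv:1107.0595.
- J. Peters, D. Janzing, A. Gretton, and B. Schölkopf (2009). Detecting the direction of causal time series. *ICML*.
- M. Piccioni and J. Wesołowski (2024). Reversible Markov kernels and involutions on product spaces. arXiv:2408.08646.
- M. Sasada and R. Uozumi (2022). Yang–Baxter maps and independence preserving property. arXiv:2212.00963.
- Y. Wang, W. Wang, H. Li, M. Gong, and K. Zhang (2026). Disentangling continuous-time latent dynamics: Identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.
- G. Weiss (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12.
- T. Yamada, H. Morioka, and Y. Kawahara (2026). Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452.
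- W. Yao, Y. Sun, A. Ho, C. Sun, and K. Zhang (2022). Learning temporally causal latent processes from general temporal data. *ICLR*.

## Appendix A Proofs

Probabilities refer to environment $0$ unless stated otherwise.

### A.1 A Conservation Law for the Noise Statistics

This section converts a backward model into a pointwise identity. The first step uses the invariance of likelihood-ratio distributions under equivalence of statistical experiments (Blackwell, 1953).

*Proof of Proposition 1.* By the Markov property, the conditional density of $z_0$ given $z_1,\ldots,z_{L'}$ in environment $u$ is $p_u(z_0,Y')/\pi_u(Y')$. Its log-ratio to environment $0$ is $\tilde\Delta_u$.

For almost every conditioning value, these conditional laws are the images of the $\tilde\nu_u$ under a single Borel injection. Such an injection is a Borel isomorphism onto its image, so it preserves Radon–Nikodym derivatives. The conditional law of $\tilde\Delta$ is therefore the law of $(\log d\tilde\nu_u/d\tilde\nu_0)_u$ under $\tilde\nu_0$. This law does not depend on the conditioning value. ∎

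Write $\bar z=(z_1,\ldots,z_{L-1})$ for the overlap of $Y$ and $Y'$. It is empty when $L=1$.

**Lemma 1 (Cancellation).** *Under (2), $\tilde\Delta$ has the law of $\Delta$, and $(\bar z,P(Y))$ has the law of $(\bar z,P(Y'))$.*

*Proof.* Let $\theta_u\ge0$ and $\sum_u\theta_u\le1$. Hölder's inequality gives $\mathbb E e^{\theta\cdot\Lambda}\le1$. For a Borel set $A$, the two decompositions of $\Lambda$ in (1) and the two independence relations give
$$
\mathbb E\bigl[\mathbf 1_A(\bar z)e^{\theta\cdot P(Y)}\bigr]\,\mathbb E e^{\theta\cdot\Delta}
=\mathbb E\bigl[\mathbf 1_A(\bar z)e^{\theta\cdot P(Y')}\bigr]\,\mathbb E e^{\theta\cdot\tilde\Delta}.
$$
When $A$ is the whole space, all four factors are positive and finite, and the first factors on the two sides agree by stationarity. The Laplace transforms of $\Delta$ and $\tilde\Delta$ thus agree and are finite on a nonempty open set. This determines their laws. Cancelling these transforms for general $A$ proves the second claim in the same way. ∎

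Fix a $K$-modulated component $i$, with $K\in\{2,3\}$. Put $\gamma(e)=(e,s_2(e),\ldots,s_K(e))$ and $a=r_i(z_L,Y)$.

**Lemma 2 (Conservation law).** *Under (2), there are smooth functions $b(z_0,\ldots,z_L)$ and $T$ such that, everywhere,*
$$
\gamma(a)-\gamma(b)=T(Y')-T(Y).
\tag{4}
$$
*Moreover, $b$ has the law of $a$ and is independent of $Y'$.*

*Proof.* By Definition 1, $\gamma(e_i)=MD(e)+c$ for some matrix $M$ and vector $c$. By Lemma 1, $M\tilde\Delta+c$ has the law of $\gamma(a)$. It therefore lies almost surely in the closed set $\gamma(\mathbb R)$. Continuity and positivity of $p_0$ extend this inclusion to every window.

Let $b$ be the first coordinate of $M\tilde\Delta+c$, and let $T=MP$. Then $\gamma(b)=M\tilde\Delta+c$, and (4) follows from (1). Independence follows from (2). ∎

We use two elementary properties of $\gamma$. For $a\ne b$, the vectors $\gamma'(a)$ and $\gamma'(b)$ are linearly independent, since $s_2'$ is injective. Also, **a nonzero chord $\gamma(a)-\gamma(b)$ determines $(a,b)$**. Indeed, its first coordinate gives $h=a-b\ne0$, and $b\mapsto s_2(b+h)-s_2(b)$ is strictly monotone.

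For fixed $\bar z$, write $z=z_L$, $y=z_0$, $F(z)=T(\bar z,z)$, and $G(y)=T(y,\bar z)$. Equation (4) becomes
$$
\gamma(a(z,y))-\gamma(b(z,y))=F(z)-G(y).
\tag{5}
$$
In this notation, $z_i$ and $y_j$ denote coordinates of $z$ and $y$.

**Lemma 3 (Nondegeneracy).** *Assume (2). For almost every $\bar z$, the following statements hold conditionally on $\bar z$.*

1. *The variables $a$ and $b$ have the same law, as do $F(z)$ and $G(y)$.*
2. *The variable $b$ is independent of $z$, but $a$ is not.*
3. *The function $G$ is nonconstant, and $\partial F/\partial z_i$ never vanishes.*
4. *The set $\Omega=\{a\ne b\}=\{F(z)\ne G(y)\}$ is open and dense.*

*Proof.* Statement 1 and the independence of $b$ follow from Lemmas 1 and 2, together with $a\perp Y$.

By acyclicity, the parents of component $i$ are functions of $Y$ and the other noise components. They are therefore independent of $a$ given $\bar z$. The derivative of $f_i$ in its noise argument has constant sign. Hence $\mathbb E[\arctan z_i\mid a=e,\bar z]$ is strictly monotone in $e$, which proves statement 2.

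If $G$ were constant, statement 1 and continuity would make $F$ the same constant. Then $a=b$, contradicting statement 2. For any $z$ we can therefore choose $y$ with $G(y)\ne F(z)$. At this pair,
$$
\partial_{z_i}F=\gamma'(a)\,\partial_{z_i}a-\gamma'(b)\,\partial_{z_i}b\ne0,
$$
because the two vectors are independent and $\partial_{z_i}a\ne0$. This proves statement 3, and statement 4 follows. ∎

### A.2 Identification with One Lag

When $L=1$, the functions $F$ and $G$ coincide. Their first entry will be a coordinate in which the dynamics decouple.

*Proof of Theorem 1.* Statement 4 implies 3. Statement 3 implies 1, because the forward mechanism then also serves as a backward mechanism. Proposition 1 shows that 1 implies 2. We prove that 2 implies 4.

*Construction of one coordinate.* Fix $i$ and write $F=G=(m,q)$. If $m(z)=m(y)$, then (5) gives $a=b$ and hence $q(z)=q(y)$. Thus $q$ is a function of $m$.

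Differentiate (5) in $z$ and evaluate at $y=z$, where $a=b$. This gives $dF=\gamma'(a)\,dm$. By Lemma 3, $dm$ never vanishes. Hence $m$ is a submersion onto an open interval $I_i$, and $q$ is a smooth function of $m$.

When $m(z)\ne m(y)$, the chord in (5) determines $a$, so $a$ depends only on $(m(z),m(y))$. The same holds when $m(z)=m(y)$. To see this, take two pairs $(z,y)$ and $(z',y')$ with this common value of $m$. Approximate $y$ and $y'$ by points sharing a different value of $m$, and use continuity.

We obtain $r_i(z,y)=\rho_i(m(z),m(y))$. The function $\rho_i$ is smooth because $m$ is a submersion, and $\partial_1\rho_i\ne0$ because $d_zr_i\ne0$. Set $w_i=m$.

*Assembly of the coordinates.* For fixed $y$, we have $r(\cdot,y)=\Phi\circ w$, where $\Phi$ is the product of the maps $\rho_i(\cdot,w_i(y))$. The map $\Phi$ is an injective local diffeomorphism on $\prod_iI_i$. It is onto $\mathbb R^d$ because $r(\cdot,y)$ is. Both $\Phi$ and $w$ are therefore diffeomorphisms.

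By (3), the transition kernel in the coordinates $w$ is a product of scalar kernels. The product of the stationary marginals is stationary for this kernel. A positive transition density has at most one stationary law, so the scalar processes are independent in every environment.

*Reversibility.* Exchanging $z$ and $y$ negates the chord in (5). Uniqueness of its endpoints gives $b(z,y)=r_i(y,z)$ on $\Omega$, and hence everywhere. Collect these functions for all $i$ into $\mathbf b=r(y,z)$.

By construction, a single affine map sends $\Delta$ to $\epsilon_1$ and $\tilde\Delta$ to $\mathbf b$. Lemma 1 therefore shows that $(\mathbf b,\tilde\Delta)$ has the law of $(\epsilon_1,\Delta)$. In particular, $\mathbf b\sim\nu_0$ and $\tilde\Delta=D(\mathbf b)$.

Since $\mathbf b=r(y,z)$ is also independent of $z$, the backward and forward kernels agree in environment $0$. The identity $\tilde\Delta=D(r(y,z))$ says that their density ratios across environments agree as well. The process is thus reversible in every environment, and so is each coordinate. ∎

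*Proof of Corollary 1.* Suppose a backward model exists. By (3), each $\Delta_u(\cdot,y)$ has the form $\sum_i h_i(w_i(\cdot))$. Its first and second derivatives at $z$ are a fixed linear function of the $2d$ numbers $h_i'(w_i(z))$ and $h_i''(w_i(z))$. Condition (V) therefore forces $\mathcal E_{\rm inst}=\emptyset$.

All mixed $z$-derivatives of $\Delta$ then vanish. By 2-modulation, so do those of $r_i$ and $s_2(r_i)$. The chain rule gives
$$
s_2''(r_i)\,\partial_{z_j}r_i\,\partial_{z_k}r_i=0\qquad(j\ne k).
\tag{6}
$$
Taking $k=i$ yields $\partial_{z_j}r_i=0$ for $j\ne i$. Since $d_zr_i=(\partial_1\rho_i)\,dw_i$, the function $w_i$ depends only on $z_i$. By (3), $r_i$ depends only on $(z_i,y_i)$, so no edge joins distinct components. ∎

### A.3 Identification of the Exceptional Mechanisms

For each of the three families, we express the noise through the slope of a chord of a plane curve. Detailed balance forces this curve to be a conic, and the range of the noise locates its ends.

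*Proof of Theorem 2.* Suppose a backward model exists. Consider one scalar chain from Theorem 1, with $m$ and $q$ as in its proof. We now write $a$ and $b$ on the usual noise scale. Let $R[\xi,\eta]=(R(\xi)-R(\eta))/(\xi-\eta)$, extended smoothly to the diagonal.

*Step 1: chord slopes.* We choose a scalar coordinate ranging over an open interval $I$, with current value $\xi$ and previous value $\eta$.

In the Gaussian case, use the coordinate $m$ and put $R=(q+m^2)/2$. Equation (5) reads $a-b=\xi-\eta$ and $a^2-b^2=q(\xi)-q(\eta)$. Therefore
$$
a=R[\xi,\eta]-\eta.
\tag{7}
$$

In the gamma case, use the coordinate $e^{-m}$ and put $R=-q$. Then $a/b=\eta/\xi$ and $a-b=R(\eta)-R(\xi)$. Therefore
$$
a=\eta R[\xi,\eta].
\tag{8}
$$

In the beta case, the statistics are $\log(a/(1-a))$ and $-\log(1-a)$. Use the coordinate $e^{-m}$ and put $R=e^{-q}$. Equation (5) gives
$$
(1-a)R(\eta)=(1-b)R(\xi)=:c,\qquad aR(\eta)/\eta=bR(\xi)/\xi=:k.
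$$
Thus $R(\eta)=c+k\eta$ and $R(\xi)=c+k\xi$, so
$$
a=\eta R[\xi,\eta]/R(\eta).
\tag{9}
$$

*Step 2: the graph of $R$ lies on a conic.* In each case $\partial_\xi a\ne0$. Hence
$$
\partial_\xi R[\xi,\eta]=\frac{R(\eta)-R(\xi)-R'(\xi)(\eta-\xi)}{(\xi-\eta)^2}
$$
has a constant nonzero sign on $I^2$. On the diagonal, this gives $R''\ne0$.

Let $\pi$ be the stationary density of the chain and $\nu$ its noise density. Since $b(\xi,\eta)=a(\eta,\xi)$, detailed balance reads
$$
\pi(\eta)\nu(a)|\partial_\xi a|=\pi(\xi)\nu(b)|\partial_\eta b|.
$$
In all three families, $\log\nu$ is affine in the two statistics. By (5), $\nu(a)/\nu(b)$ has the form $h(\xi)/h(\eta)$. Consequently, for some positive function $\chi$, the kernel
$$
\chi(\xi)\bigl[R(\eta)-R(\xi)-R'(\xi)(\eta-\xi)\bigr]
$$
is symmetric in $(\xi,\eta)$.

As a function of $\eta$, this kernel lies in the span of the entries of $p(\eta)=(1,\eta,R(\eta))^\top$. By symmetry, it equals $p(\xi)^\top Mp(\eta)$ for a nonzero symmetric matrix $M$. It vanishes on the diagonal, so the graph of $R$ lies on the conic $p^\top Mp=0$. This conic is nondegenerate because $R''\ne0$.

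*Step 3: the ends of the graph.* The graph is an open arc of the projective conic. Its two limit points may coincide, and neither belongs to the graph. For each $\eta$, the map $\xi\mapsto a$ is a monotone bijection onto the noise range, with orientation independent of $\eta$. Equations (7)–(9) therefore determine the lines from $(\eta,R(\eta))$ to each limit point. Let $H$ and $V$ denote the horizontal and vertical points at infinity, and let $O$ be the origin.

In the Gaussian case, both lines are vertical for every $\eta$, so both limit points are $V$. The graph is the whole conic except $V$, and hence a parabola with vertical axis. By (7),
$$
a=\alpha\xi+(\alpha-1)\eta+\beta,\qquad\alpha\ne0.
$$
This is an affine autoregression with coefficient $\kappa=(1-\alpha)/\alpha$. Stationarity forces $|\kappa|<1$. The coordinate $w=\alpha\xi+\beta/(1-\kappa)$ gives the stated recursion.

In the gamma case, the limit points are $H$ and $V$. The graph is a whole branch of a hyperbola $R(\xi)=R_0-\lambda/(\xi-\xi_0)$. Since $I\subseteq(0,\infty)$ and $a>0$, we have $I=(\xi_0,\infty)$, $\xi_0\ge0$, and $\lambda>0$. Put $w=\lambda/(\xi-\xi_0)$, and let $w^-$ be its previous value. Then (8) becomes $a=w(1+\kappa w^-)$ with $\kappa=\xi_0/\lambda$.

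In the beta case, the limit points are $H$ and $O$. Choose a projective coordinate $w$ on the conic that equals $0$ at $H$, equals $\infty$ at $O$, and is positive on the graph. The functions $R$ and $U=R/\xi$ are the projections from $H$ and $O$, respectively. They are therefore Möbius functions of $w$, vanishing at $O$ and $H$, respectively. Both are finite and positive for $w>0$, so
$$
R=\frac{c_1}{\kappa_1+w},\qquad U=\frac{c_2w}{1+\kappa_2w},\qquad c_1,c_2>0,\quad\kappa_1,\kappa_2\ge0.
$$
Using (9) and $\xi=R/U$, we obtain
$$
\frac a{1-a}=\frac{R(\xi)-R(\eta)}{\xi\,(U(\eta)-U(\xi))}=w\,\frac{1+\kappa_2w^-}{\kappa_1+w^-}.
$$

*Step 4: the converse.* A stationary Gaussian AR(1) process is reversible. For gamma noise with shape $\alpha$ and rate $\beta$, multiply the transition density by $\pi(w^-)$, where $\pi(w)=w^{\alpha-1}(1+\kappa w)^{-\alpha}e^{-\beta w}$. The result is proportional to
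$$
(ww^-)^{\alpha-1}e^{-\beta(w+w^-+\kappa ww^-)}.
$$
For $\mathrm{Beta}(\alpha,\beta)$ noise, take $\pi(w)=w^{\alpha-1}(1+\kappa_2w)^{-\alpha}(\kappa_1+w)^{-\beta}$. The result is proportional to
$$
(ww^-)^{\alpha-1}(\kappa_1+w+w^-+\kappa_2ww^-)^{-\alpha-\beta}.
$$
Both expressions are symmetric, so $\pi$ is an invariant density, possibly unnormalized.

An irreducible chain with a stationary probability law has a unique $\sigma$-finite invariant measure up to scale (Meyn and Tweedie, 2009, Chapter 10). The stationary law, which exists by assumption, is therefore proportional to $\pi$ and is reversible. The components are independent as in the proof of Theorem 1, so a backward model exists. ∎

### A.4 Extension to Multiple Lags

We fix an overlap $\bar z$ for which Lemma 3 holds. Identities between derivatives of $r$ that hold for almost every $\bar z$ extend to all $\bar z$ by continuity.

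*Proof of Theorem 3(i).* Assume (2), and take $K=2$. By Lemma 3, the first coordinates $F_1(z)$ and $G_1(y)$ have the same law. Their ranges are therefore intervals with the same closure.

If $F_1(z)$ lies in the interior of this interval, choose $y$ with $G_1(y)=F_1(z)$. At that pair $a=b$, and differentiating (5) gives $dF(z)=\gamma'(a)\,dF_1(z)$. Otherwise $z$ is an extremum of $F_1$, so $dF_1(z)=0$. In both cases $dF(z)$ has rank at most one. By Lemma 3, it has rank exactly one.

On $\Omega$, independence of $\gamma'(a)$ and $\gamma'(b)$ shows that $d_za$ is a linear combination of $dF_1$ and $dF_2$. Hence $d_za\wedge dF_k=0$ for $k=1,2$ on $\Omega$, and by density everywhere. The direction of $d_za$ thus does not depend on $y$. This contradicts (i). ∎

For three statistics, (5) presents a surface in $\mathbb R^3$ as a difference of two curves in two ways. We follow Lie's approach to double translation surfaces, as presented by Pereira and Pirio (2015, Chapter 4). It relies on the following result.

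**Converse of Abel's theorem** (Griffiths, 1976; Pereira and Pirio, 2015, Section 4.1). *Let $C_1,\ldots,C_n$ be germs of smooth holomorphic curves in $\mathbb{CP}^2$ that meet a line $\ell_0$ transversally at distinct points. For lines $\ell$ near $\ell_0$, put $p_k(\ell)=\ell\cap C_k$. Suppose that holomorphic 1-forms $\omega_k$ on $C_k$, none identically zero, satisfy $\sum_kp_k^*\omega_k=0$. Then the germs lie on an algebraic curve of degree $n$, and the $\omega_k$ are restrictions of one rational 1-form on that curve.*

**Lemma 4 (Rigidity of the chord surface).** *Let $\gamma$ be the curve of a 3-modulated component. Suppose smooth functions on a rectangle with coordinates $(\xi,\eta)$ satisfy*
$$
\gamma(a)-\gamma(b)=F(\xi)-G(\eta),\qquad a\ne b,\qquad a_\xi\ne0,
$$
*and that $F'$ and $G'$ are linearly independent throughout. Then $a_\eta=0$. Moreover, neither $F'$ nor $G'$ has constant direction on any subinterval.*

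*Proof.* Independence of $F'$ and $G'$ makes $(\xi,\eta)\mapsto(a,b)$ a local diffeomorphism. We claim that
$$
a_\xi a_\eta=b_\xi b_\eta=0.
\tag{10}
$$
Given (10), we get $a_\eta=0$, then $b_\eta\ne0$, and then $b_\xi=0$. Thus $F'=a_\xi\gamma'(a)$ and $G'=b_\eta\gamma'(b)$, which proves the lemma.

*Reduction to a nondegenerate surface.* Let $\Sigma$ be the local analytic surface parameterized by $\gamma(a)-\gamma(b)$. Put
$$
\mathbf n=\gamma'(a)\times\gamma'(b),\qquad A=\mathbf n\cdot\gamma''(a),\qquad B=\mathbf n\cdot\gamma''(b).
$$
If $A$ vanished identically on $\mathbb R^2$, all vectors $\gamma'(b)$ would lie in the plane spanned by $\gamma'(0)$ and $\gamma''(0)$. This contradicts the linear independence in Definition 1. The same argument applies to $B$. By analyticity, $AB\ne0$ on a dense open set.

The second fundamental form of $\Sigma$ is proportional to $A\,da^2-B\,db^2$. It is also diagonal in $(\xi,\eta)$, so
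$$
Aa_\xi a_\eta=Bb_\xi b_\eta.
$$
If (10) fails, we can therefore shrink the rectangle so that $A,B,a_\xi,a_\eta,b_\xi,b_\eta$ are all nonzero. The four tangent vectors $\gamma'(a),\gamma'(b),F',G'$ are then pairwise independent. The second fundamental form is nondegenerate, so also $\mathbf n\cdot F''\ne0$ and $\mathbf n\cdot G''\ne0$.

*Analyticity.* Send each point of $\Sigma$ to its tangent plane, regarded as a line $\ell$ in the projective plane of directions. By nondegeneracy, this Gauss map is an analytic local diffeomorphism.

Along the curve $\xi\mapsto F(\xi)-G(\eta_0)$, every such line passes through $[G'(\eta_0)]$. The curve thus lies in the preimage of a pencil of lines, which is a smooth analytic curve. After reparameterizing $\xi$, we may assume that $F$ is analytic. The same holds for $G$.

*Application of the converse of Abel's theorem.* Fix a point $(\xi_0,\eta_0)$ with values $(a_0,b_0)$ and line $\ell_0$. Consider the projective curve germs
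$$
[\gamma'(a)],\qquad[\gamma'(b)],\qquad[F'(\xi)],\qquad[G'(\eta)].
$$
They meet $\ell_0$ at distinct points. They are smooth and transversal to $\ell_0$, because the four second derivatives have nonzero normal components. A nearby line $\ell(\xi,\eta)$ meets them at the parameters $a,b,\xi,\eta$, respectively.

Choose a linear functional $\lambda$ that is nonzero on all four tangent vectors. Applying $\lambda$ to the assumed identity and differentiating shows that the four forms
$$
\lambda(\gamma'(a))\,da,\qquad-\lambda(\gamma'(b))\,db,\qquad-\lambda(F')\,d\xi,\qquad\lambda(G')\,d\eta
$$
have pullbacks summing to zero. After complexification, they are therefore restrictions of one rational form $\omega$ on an algebraic curve.

The map $c(e)=[\gamma'(e)]$ extends holomorphically to a connected complex neighborhood of $\mathbb R$. By the identity theorem, its entire image lies in one irreducible component of that curve. Hence $c^*\omega$ is meromorphic on this neighborhood. It equals $\lambda(\gamma'(e))\,de$ near $a_0$ and the negative of this nonzero form near $b_0$. This contradicts the identity theorem and proves (10). ∎

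It remains to handle the case in which $F$ and $G$ move in parallel directions.

*Proof of Theorem 3(ii).* Assume (2), and take $K=3$. Suppose that $d_ya$ is not identically zero. By Lemma 3, there are an index $j$ and a product of open sets $U\times V\subseteq\Omega$ on which $\partial_{y_j}a\ne0$.

*Step 1: local parallelism.* Differentiating (5) shows that $\partial_{y_j}G\ne0$ on $V$. If $\partial_{z_i}F(z)$ and $\partial_{y_j}G(y)$ were independent at a point of $U\times V$, Lemma 4 would give $\partial_{y_j}a=0$ there. Hence all these vectors are parallel to a single vector $\tau\ne0$.

*Step 2: global parallelism.* Suppose that $dF(z)v\notin\mathbb R\tau$ for some point $z$ and direction $v$. Since $G$ is nonconstant on $V$, choose $y\in V$ with $G(y)\ne F(z)$. Perturb $v$, if necessary, so that $d_za(z,y)v\ne0$ as well. Apply Lemma 4 along $v$ and the $j$-th coordinate direction of $y$. It says that $\partial_{y_j}G$ changes direction within $V$, contradicting Step 1.

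Similarly, suppose that $dG(y)v\notin\mathbb R\tau$. Choose $z\in U$ with $F(z)\ne G(y)$, and apply Lemma 4 along the $i$-th coordinate direction of $z$ and along $v$. It says that $\partial_{z_i}F$ changes direction within $U$, again a contradiction. Thus $F(z)-G(y)$ takes all its values in one affine line parallel to $\tau$.

*Step 3: exclusion of a line.* If a linear functional $\lambda$ annihilates $\tau$, then $\lambda(\gamma(a))-\lambda(\gamma(b))$ is constant. The two terms have the same law, so this constant is zero. Hence $\gamma(a)-\gamma(b)\in\mathbb R\tau$ everywhere. Since $\Omega$ is nonempty, $\tau_1\ne0$.

Put $h(e)=s_2(e)-(\tau_2/\tau_1)e$. Then $h(a)=h(b)$. The function $h$ is strictly convex and not injective, so it tends to $+\infty$ at both ends. Let $\iota$ be the continuous involution that exchanges points of equal height and fixes the minimizer. We have $a=\iota(b)$ on $\Omega$, and by density everywhere. Since $b\perp z$, this gives $a\perp z$, contradicting Lemma 3.

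Therefore $r_i$ does not depend on $z_0$. Its inverse in the noise argument, $f_i$, has no parent at lag $L$. This contradicts (ii). ∎

*Proof of Theorem 4.* Assume (2). Theorem 3(ii) removes every parent at lag $L$. If $L>1$, the process has order $L-1$, so the conditional density of $z_0$ given $Y'$ involves only $z_0,\ldots,z_{L-1}$. The vector $\tilde\Delta$ is thus unchanged when the window is shortened, and (2) holds for the shorter window. Induction removes all lagged edges.

Conversely, without lagged edges the states are i.i.d. in each environment, so a backward model exists. Proposition 1 completes the cycle of implications. ∎

### A.5 Sharpness

*Proof of Proposition 2.* For the first example, take
$$
z_t=Bz_{t-1}+\epsilon_t,\qquad B=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\epsilon_t\sim\mathcal N(\mu_u,I),
$$
with three affinely independent means. Both components are 1-modulated. The stationary covariance $S$ does not depend on $u$. In every environment, the regression residual $z_0-SB^\top S^{-1}z_1$ is independent of $z_1$, which gives a backward model. However, $\operatorname{Cov}(z_{1,2},z_{0,1})=1$ and $\operatorname{Cov}(z_{0,2},z_{1,1})=0$. The process is therefore not reversible.

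For the second example, write
$$
\alpha_t=e^{z_{t,1}},\qquad v_t=z_{t,2},\qquad\zeta_t=\frac{v_t-v_{t-1}}{\alpha_t+\alpha_{t-1}}.
$$
Define the inverse transition function by
$$
\epsilon_{t,1}=z_{t,1},\qquad
\epsilon_{t,2}=v_{t-1}+\alpha_{t-1}\zeta_t+\frac{\zeta_t-\zeta_{t-1}}{2\alpha_{t-1}}.
$$
The second expression is increasing and affine in $v_t$, so these equations define a model with $L=2$ and instantaneous graph $1\to2$. Choose Gaussian environments that make both components 2-modulated.

Fix an environment. Let $\varphi$ be the density of the first noise component, and let the second have law $\mathcal N(\mu,\sigma^2)$. Put $m=v_1-\alpha_1\zeta_1=v_0+\alpha_0\zeta_1$, and give $(z_0,z_1)$ the density
$$
\frac{\varphi(z_{0,1})\varphi(z_{1,1})}{2\pi\sigma^2(\alpha_0+\alpha_1)}
\exp\left[-\frac{(m-\mu)^2+\zeta_1^2}{2\sigma^2}\right].
$$
This integrates to one, since $(v_0,v_1)\mapsto(m,\zeta_1)$ has absolute Jacobian $1/(\alpha_0+\alpha_1)$. It is symmetric in $z_0$ and $z_1$.

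Put $c=v_1-\mu$, $n=-\zeta_1$, and $p=\zeta_2$. The density of $(z_0,z_1,z_2)$ is proportional to
$$
\prod_{t=0}^2\varphi(z_{t,1})\;
\frac{\alpha_1+1/(2\alpha_1)}{(\alpha_0+\alpha_1)(\alpha_1+\alpha_2)}\;e^{-Q/(2\sigma^2)},
$$
where
$$
\begin{aligned}
Q&=(c+\alpha_1n)^2+n^2+\Bigl(c+\alpha_1p+\frac{p+n}{2\alpha_1}\Bigr)^2\\
&=(c+\alpha_1n)^2+(c+\alpha_1p)^2+n^2+np+p^2+\frac{c(p+n)}{\alpha_1}+\frac{(p+n)^2}{4\alpha_1^2}.
\end{aligned}
$$
Exchanging $z_0$ and $z_2$ exchanges $n$ and $p$, so it preserves this density. Hence $(z_1,z_2)$ has the law of $(z_1,z_0)$, which is that of $(z_0,z_1)$. The process is stationary. The density of any longer window is the product of its triple densities divided by the product of its interior pair densities. It is therefore smooth, positive, and invariant under reversal.

Finally,
$$
\frac{\partial r_2/\partial z_{t,1}}{\partial r_2/\partial z_{t,2}}=-\alpha_t\zeta_t.
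$$
At fixed $z_t$, the direction of $d_{z_t}r_2$ thus takes infinitely many values as $v_{t-1}$ varies. If some coordinates made the current components conditionally independent in all environments, the derivation of (6) would apply in those coordinates. It would confine this direction to two values, a contradiction. ∎
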